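# Performance limits of scheduled communications for average consensus in open multi-agent systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how a budget of pairwise communications should be spent when $N$ agents, replaced at Poisson times, track the average of their values. Messages are unrestricted, and the schedule is stationary and independent of the replacements and values. If communications follow a Poisson clock and only the pairs are chosen, we obtain the optimal Mean Square Error in closed form as $N\to\infty$, for every budget. If the instants are also chosen, we determine it within 10% in the same limit. If moreover newcomers inherit the memory of their predecessors, we find the sharp constant for large $N$ and a large budget per agent. The optimal error is then $25/27$ of the best error under a Poisson clock, and it is attained by periodic bursts of about $5N/3$ communications.

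## I. Introduction

In an open multi-agent system, agents keep leaving and joining while a computation runs. What an agent knows about the others loses its value over time, so accuracy has to be paid for by a permanent flow of communications.

Monnoyer de Galland and Hendrickx [1] quantified this for averaging with uniformly random pairwise communications. They observed a factor of order $\log N$ between their Ping bound, where one communication reveals everything, and their Infection bound, where information travels from agent to agent. This raises a design question: *with the same number of pairwise communications, who should talk to whom, and when?*

### A. State of the art

The bounds of [1] were sharpened in [2], which expresses the best error under a given interaction model through the age of the available information. Neither work optimizes over interaction models. The age of a single source's information has been analyzed for memoryless gossip [3] and reduced by opportunistic rules [4]. Here every agent is a source, and relays may lose their memory.

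In the classical telephone problem, $2N-4$ calls are needed for everybody to learn everything [5]. Williams [6] determined the largest total knowledge that fewer calls can produce. Perpetual gossiping [7] asks for complete dissemination within every window of an infinite sequence. These results do not determine how calls should be placed in time to minimize a mean error.

### B. Contribution

Let $\rho$ be the mean number of communications per agent and per lifetime, and normalize the error so that the constant estimate $0$ has error $1$. With uniformly random pairs and fixed $\rho$, the best error tends to $1$ as $N\to\infty$. For stationary schedules independent of the replacements and values, we prove the following.

1. In the model of [1], with the same Poisson clock but freely chosen pairs, the optimal error as $N\to\infty$ is equivalent to
$$1-\tfrac{\rho^2}{24}\big(1-e^{-6/\rho}\big)\big(1-e^{-4/\rho}\big),$$
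uniformly in $\rho$ (Theorem 1).
2. If the instants are free too, an explicit lower bound holds for all $N\ge4$ and all $\rho$. Periodic bursts come within a factor $1.1+o(1)$ of it as $N\to\infty$ (Theorem 2).
3. If in addition memory survives replacements, as in the Infection model of [1], the optimal error is equivalent to $100/(27\rho)$ as $N,\rho\to\infty$. The best under a Poisson clock is $4/\rho$. Bursts are necessary to reach the optimum (Theorem 3 and Corollary 1).

Proposition 1 comes from [1], [2], and we claim no novelty for Lemma 1, which concerns the problem solved in [6]. Both are proved for completeness. Theorem 3 uses the method of positive definite minorants from energy minimization, see e.g. [8]. The advantage of bursts is analogous to the clustering of particles whose repulsive potential is not positive definite [9].

## II. Problem statement

### A. System description

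There are $N\ge4$ labels, each occupied by one agent. Each agent is replaced according to an independent Poisson clock, whose rate we set to $1$ by choosing the time unit. Every newcomer draws an independent value from a fixed distribution of mean $0$ and variance $\sigma^2>0$. The value at label $j$ is $x_j(t)$. We consider two treatments of memory:

- **Erasure:** a newcomer starts with an empty memory. This is the model of [1].
- **Inheritance:** a newcomer receives the memory of its predecessor. With uniformly random pairs, this is the Infection model of [1].

In a *call*, two agents instantaneously exchange all they know. A *schedule* is a random ordered sequence of calls between labels, at nondecreasing real times. Calls may share an instant, and are then executed in their order. We require the schedule to be stationary, to be independent of the replacements and values, and to contain on average at most $\Lambda$ calls per unit of time. Periodic schedules are included through a uniformly random shift. We write
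$$\rho=\frac{2\Lambda}{N},\qquad p=\frac N\Lambda=\frac2\rho .$$
Thus $p$ is the time over which the budget allows $N$ calls. In the notation of [1], $\rho=(N-1)\lambda_c/\lambda_r$.

Agents know their label, the time, the parameters and the schedule.

### B. Objective

Agent $i$ computes from its knowledge an estimate $y_i$ of $\bar x=\frac1N\sum_jx_j$. The system has run since $-\infty$, and we observe it at time $0$. The *error of a schedule* is
$$\mathcal E=\frac{N}{\sigma^2}\,\inf\ \mathbb E\Big[\frac1N\sum_i(\bar x(0)-y_i(0))^2\Big],$$
where the infimum is over all algorithms. The estimate $0$ shows that $\mathcal E\le1$. We seek the smallest error over schedules.

### C. Preliminary notions

A *chain* from $j$ to $i$ is a subsequence of past calls $\{a_0,a_1\},\{a_1,a_2\},\dots,\{a_{l-1},a_l\}$, executed in this order, with $l\ge1$, $a_0=j$ and $a_l=i$. Its *age* is the time elapsed since its first call.

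Under Inheritance, every chain is *valid*. Under Erasure, a chain is valid if no intermediate agent is replaced between its two successive calls in the chain, and $i$ is not replaced after the last one.

Let $A_{ij}$ be the smallest age of a chain from $j$ to $i$, and $T_{ij}$ that of a valid chain. They are infinite if no such chain exists, and we set $A_{ii}=T_{ii}=0$. Let $R_i$ be the time since the last call of $i$. We also set
$$g(x)=\frac{1-e^{-x}}x,\qquad L=\lceil\sqrt N\rceil,\qquad M=N-3 .$$

**Remark 1.** We will meet functions $f(p)=\mathbb E[1-e^{-pZ}]$ with $Z>0$ bounded. They are Lipschitz, concave, and increase from $0$ to $1$. In particular $f(\theta p)\ge\theta f(p)$ for $0\le\theta\le1$.

To prove $\mathcal E\le(1+o(1))f(p)$ uniformly in $p$ as $N\to\infty$, it suffices to prove $\mathcal E\le f(p)+o(1)\,p$ uniformly on each range $p\le p_0$. Indeed, $f(p)\ge pf(p_0)/p_0$ on that range, and $\mathcal E\le f(p)/f(p_0)$ beyond it.

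## III. Bounds in terms of the number of calls

### A. Optimal estimate

**Proposition 1** ([1], [2])**.** *For every schedule and both memory models,*
$$\mathcal E=\frac1{N^2}\sum_{i,j}\mathbb E\big[1-e^{-2T_{ij}}\big].\tag{1}$$
*This is attained by $y_i=\frac1N\sum_je^{-T_{ij}}x_j(-T_{ij})$, where terms with $T_{ij}=\infty$ are zero.*

*Proof.* Fix $i$ and condition on the schedule. Let $\mathcal G$ consist of the ages $T_{ij}$ and of the history (replacements and values) of each label $j$ up to time $-T_{ij}$. A final segment of a valid chain is valid. Hence valid chains to $i$ involve $j$ only up to $-T_{ij}$, and $\mathcal G$ determines the knowledge of $i$.

Modifying the history of each $j$ after $-T_{ij}$ therefore destroys no valid chain to $i$. It creates none either, as one sees by following a chain backwards from its last call. So each of the countably many events $\{T_{ij}=s_j\ \forall j\}$ depends only on the histories up to the times $-s_j$.

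By the Markov property, the $x_j(0)$ are independent given $\mathcal G$. Each equals $x_j(-T_{ij})$ with probability $e^{-T_{ij}}$ and is otherwise a fresh sample. Thus $y_i=\mathbb E[\bar x(0)\mid\mathcal G]$, which $i$ can compute from time-stamped values. As the ages are independent of the values, the $j$-th term contributes $\sigma^2N^{-2}\,\mathbb E[1-e^{-2T_{ij}}]$ to the error of $i$. ∎

Under Erasure, $T_{ij}\ge A_{ij}$, and $T_{ij}=\infty$ for $j\ne i$ if $i$ was replaced since its last call. Hence
$$\mathcal E\ge\frac1{N^2}\sum_{i\ne j}\mathbb E\big[1-e^{-2A_{ij}-R_i}\big].\tag{2}$$

### B. Uninformed pairs

Consider a sequence of $m$ calls. An ordered pair of distinct agents is *informed* if the sequence contains a chain from the first to the second. Let $I$ be the number of informed pairs, $U=N(N-1)-I$, and $W$ the number of agents taking part in no call.

**Lemma 1** (see [5], [6])**.** *For any number of agents, $I\le m(m+3)/2$. If $N-1\le m\le2N-6$, then $U\ge\binom{2N-m-2}2$.*

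A proof is given in Appendix A. Define
$$K(x)=\begin{cases}1-x^2/2,&0\le x\le1,\\ (2-x)_+^2/2,&x\ge1,\end{cases}\qquad
J(x)=\begin{cases}3-2x,&0\le x\le1,\\ (2-x)_+^2,&x\ge1.\end{cases}$$
Both are nonincreasing. The function $J$ is convex, but $K$ is not.

**Proposition 2.** *Every sequence of $m$ calls satisfies*
$$U\ge M^2K(m/M),\qquad 2U+(N-1)W\ge M^2J(m/M).\tag{3}$$

*Proof.* Both bounds are trivial for $m\ge2M$. For $N-1\le m\le2M$, Lemma 1 gives $2U\ge(2M-m)^2$, which implies both.

Let $m\le N-1$. Since $K(x)\le1-x^2/2+(x-1)_+^2$ and $N\ge4$,
$$M^2K(m/M)\le M^2+4-\tfrac{m^2}2\le(N-1)(N-\tfrac32)-\tfrac{m^2}2\le U .$$
Next, a connected component of the call graph with $c\ge1$ calls has at most $c+1$ agents. It contributes to $2I+(N-1)(N-W)$ at most
$$c(c+3)+(N-1)(c+1)\le(2N+2)c,$$
because $(c-1)(c-N+1)\le0$. Therefore
$$2U+(N-1)W\ge3N(N-1)-(2N+2)m.$$
The right side is affine in $m$. It is at least $3M^2$ at $m=0$, and at least $M^2=M^2J(1)$ at $m=N-1$. Since $J$ is convex and nonincreasing, the claim follows. ∎

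### C. The relay

Identify labels with residues modulo $N$. The *relay* is the sequence whose $k$-th call is $\{k-1,k\}$, for $k\in\mathbb Z$. If $k_0$ is the index of its latest call, write
$$i=k_0-u,\qquad j=i-v,\qquad 0\le u,v<N.\tag{4}$$
For $v\ge1$, the calls $k_0-u-v+1,\dots,k_0-u$ form a chain from $j$ to $i$. It starts with the $(u+v)$-th most recent relay call and ends with the $(u+1)$-th.

## IV. First design problem: choosing the pairs

### A. Assumption description

In this section, the instants of the calls form a Poisson process of rate $\Lambda$, as in [1]. The pairs may depend on these instants in any stationary way, even on future ones.

### B. Result

**Theorem 1.** *Let $\kappa=3$ under Erasure and $\kappa=2$ under Inheritance. As $N\to\infty$, uniformly in $\rho>0$, the infimum of $\mathcal E$ over schedules with Poisson instants is $(1+o(1))\Psi_\kappa(p)$, where*
$$\Psi_\kappa(p)=1-g(\kappa p)\,g(2p).$$

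Remark 1 applies to $\Psi_\kappa$, with $Z=\kappa V+2V'$ and $V,V'$ independent and uniform on $[0,1]$.

*Proof of the lower bound.* Number the calls backwards from time $0$, and let $s_k$ be the age of call $k$. Let $B_i(k)$ consist of $i$ and the agents having a chain to $i$ within the last $k$ calls. This set gains at most one element when $k$ increases by one.

Let $r_i$, $d_i$ and $a_{ij}$ be the first indices $k$, possibly infinite, at which respectively $|B_i(k)|\ge2$, $|B_i(k)|\ge L$ and $j\in B_i(k)$. If the agents $j$ are sorted by $a_{ij}$, the $(L+l)$-th satisfies
$$a_{ij}\ge d_i+l.\tag{5}$$

Fix $\theta\in(0,1)$. By the strong law of large numbers, the event $\Omega=\{s_k\ge\theta k/\Lambda\ \ \forall k\ge L\}$ has probability tending to $1$. That probability does not depend on $\rho$. Put
$$n=N-2L,\qquad z=e^{-\theta/\Lambda},\qquad q=\theta(1-1/L)\,n/\Lambda,$$
and choose a set $\mathcal I$ of $n$ agents absent from the last $L$ calls. We have $\sum_{l=1}^nz^{2l}\le ng(2q)$. So on $\Omega$, (5) gives
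$$\sum_{i\ne j}\big(1-e^{-2A_{ij}-R_i}\big)\ge n\sum_{i\in\mathcal I}\big(1-g(2q)\,z^{2d_i+r_i}\big).\tag{6}$$

Let $\alpha_k$ and $\beta_k$ count the $i\in\mathcal I$ with $r_i\le k$ and with $d_i\le k$. In the graph of the last $k$ calls, a component with $w\ge2$ agents uses at least $w-1$ calls. It contributes at most $w$ to each count, and contributes to $\beta_k$ only if $w\ge L$. Hence
$$\beta_k\le\frac{k}{1-1/L},\qquad \alpha_k+2\beta_k\le\frac{3k}{1-1/L}.\tag{7}$$
Consider the distribution giving weight $1/(3n)$ to each $r_i$ and $2/(3n)$ to each $d_i$, for $i\in\mathcal I$. By (7), it stochastically dominates the uniform distribution on $[0,(1-1/L)n]$. With the inequality of arithmetic and geometric means, this yields
$$\frac1n\sum_{i\in\mathcal I}z^{2d_i+r_i}\le\frac1{3n}\sum_{i\in\mathcal I}\big(2z^{3d_i}+z^{3r_i}\big)\le g(3q).$$
By (2) and (6), $\mathcal E\ge P(\Omega)(n/N)^2\Psi_3(q)$ under Erasure.

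Under Inheritance, omit $R_i$ and $r_i$ from (6). The first bound in (7) gives $\frac1n\sum_{i\in\mathcal I}z^{2d_i}\le g(2q)$, so $\mathcal E\ge P(\Omega)(n/N)^2\Psi_2(q)$.

Finally $q/p\to\theta$. We apply Remark 1 and let $\theta\to1$. ∎

*Proof of the upper bound.* Under Erasure, one replacement can destroy everything the relay has accumulated. We therefore insert a *backup call* $\{k-L,k\}$ after each relay call $k$ divisible by $L$. The resulting periodic sequence is placed on the Poisson instants, with an independent uniform shift. Assume $p\le p_0$; implicit constants may depend on $p_0$.

Fix the shift and a pair (4) with $v\ge1$. We first bound the probability that the value sent by $j$ along its relay chain has not reached $i$ at the last call of that chain. Call *gap* the interval between two consecutive calls. A prescribed agent is replaced in a prescribed gap with probability at most $1/\Lambda$.

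Apart from $O(L)$ gaps at its ends, the chain is covered by at most $N/L$ blocks. A block consists of the relay calls $k-L+1,\dots,k$ and their backup, and should carry the value from $k-L$ to $k$. It can fail only in two ways:

- Agent $k-L$ is replaced in the gap preceding the block.
- Agent $k-L$ is replaced during the block, *and* one of the agents $k-L+1,\dots,k$ is replaced in the gap following the relay call that reaches it.

The two events of the second case concern distinct labels. Given the call times, they are independent, and each has probability at most the duration $\tau$ of the block. Since $\mathbb E\tau^2=L(L+1)/\Lambda^2$, the total failure probability is
$$O\Big(\frac L\Lambda+\frac NL\Big(\frac1\Lambda+\frac{L^2}{\Lambda^2}\Big)\Big)=O(pN^{-1/2}).$$

Let $s$ and $s'$ be the ages of the first and last calls of the chain. Under Erasure, $i$ keeps the delivered value with probability $e^{-s'}$. So in both models,
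$$\mathbb E e^{-2T_{ij}}\ge\mathbb Ee^{-2s-(\kappa-2)s'}-O(pN^{-1/2}).$$
For $m\le2N$, the $m$-th most recent relay call has mean age at most $(m+m/L+1)/\Lambda=pm/N+O(pN^{-1/2})$. Jensen's inequality then gives
$$\mathbb E[1-e^{-2T_{ij}}]\le1-e^{-p(\kappa u+2v)/N}+O(pN^{-1/2}).$$
The average of the main term over $u,v$ is a lower Riemann sum of $\Psi_\kappa(p)$. Proposition 1 and Remark 1 conclude. ∎

## V. Second design problem: choosing the pairs and the instants

### A. Assumption description

We now allow every schedule of Section II. In particular, the budget may be saved and spent in *bursts*, that is, groups of calls executed in order at one instant.

### B. Result under Erasure

Define
$$\ell(p)=p\int_0^2e^{-3px}J(x)\,dx=1-\frac2{9p}+\frac{2(e^{-3p}-e^{-6p})}{27p^2},$$
$$\Upsilon(p)=1-g(3p)\,\frac{1+e^{-2p}}2 .$$

**Theorem 2.** *Under Erasure, every schedule satisfies*
$$\mathcal E\ge(1-3/N)^3\,\ell(p).$$
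*Periodic bursts achieve $\mathcal E\le(1+o(1))\Upsilon(p)$ as $N\to\infty$, uniformly in $\rho$. For all $p>0$, we have $\Upsilon(p)\le1.1\,\ell(p)$ and $\Upsilon(p)<\Psi_3(p)$.*

*Proof. Lower bound.* By convexity of the exponential,
$$1-e^{-2A-R}\ge\tfrac23(1-e^{-3A})+\tfrac13(1-e^{-3R})=\int_0^\infty e^{-3s}\big(2\cdot\mathbf 1_{A>s}+\mathbf 1_{R>s}\big)ds .$$
Insert this in (2) and apply (3) to the calls of the window $[-s,0]$, whose mean number is at most $\Lambda s$. Since $J$ is convex and nonincreasing,
$$\mathcal E\ge\frac{M^2}{N^2}\int_0^\infty e^{-3s}J(\Lambda s/M)\,ds=\frac{M^3}{N^3}\,p\int_0^2e^{-3pxM/N}J(x)\,dx\ge\frac{M^3}{N^3}\,\ell(p).$$

*Construction.* In each burst, agent $1$ calls the agents $N-L+1,\dots,N$, and then the calls $\{1,2\},\dots,\{N-1,N\}$ are executed. The period is $p'=(N+L-1)/\Lambda=(1+o(1))p$.

After a burst, $i$ knows the current value of every $j<i$ and of every $j>N-L$. It also knows the other values as they were at the previous burst, unless the last $L$ agents were all replaced in between. The time $s$ since the latest burst is uniform on $[0,p']$, and $i$ keeps its memory during that time with probability $e^{-s}$. So (1) gives
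$$\mathcal E\le\Upsilon(p')+(1-e^{-p'})^L .$$
Now $\Upsilon(p)=\mathbb E[1-e^{-3pY}]$, where $Y$ is uniform on $[0,1]$ or on $[2/3,5/3]$ with equal probabilities. For bounded $p$, the right side above is $\Upsilon(p)+o(1)\,p$, and Remark 1 applies.

*Comparisons.* Strict convexity gives $(1+e^{-2p})/2>g(2p)$, so $\Upsilon<\Psi_3$.

Next, $\Upsilon(p)=p\int_0^\infty e^{-3px}\,3P(Y>x)\,dx$. As $e^{-3px}$ is decreasing, it suffices to show for all $y$ that
$$D(y):=\int_0^y\big(3P(Y>x)-J(x)\big)dx\le\frac1{10}\int_0^yJ(x)\,dx .$$
The integrand of $D$ equals $x/2$ on $[0,\frac23]$, $1-x$ on $[\frac23,1]$ and $(x-1)(\frac32-x)$ on $[1,\frac53]$. It is nonpositive afterwards. Thus $D(y)=y^2/4$ on the first interval, $D(y)=\frac16-\frac12(1-y)^2$ on the second, and $D(y)\le\frac3{16}$ for $y\ge1$. In each case $D(y)\le\frac15\min(y,1)$, whereas $\int_0^yJ\ge2\min(y,1)$. ∎

### C. Result under Inheritance

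**Theorem 3.** *Under Inheritance, for all $N\ge4$ and $\rho>0$, the infimum $\mathcal E^*$ of the error over all schedules satisfies*
$$\Big(1-\frac3N\Big)^3\frac{100}{27(\rho+12)}\ \le\ \mathcal E^*\ \le\ \Big(1+\frac1{N^2}\Big)\frac{100}{27\rho}.$$
*The upper bound holds for the relay executed in equally spaced bursts of $b$ calls, where $b$ is the integer nearest to $5N/3$.*

Since $K$ is not convex, Jensen's inequality on each window does not give the sharp constant. We instead treat all windows together through the following lemma, proved in Appendix B.

**Lemma 2.** *There is a continuous even function $H$, supported in $[-3,3]$, such that:*

1. *its Fourier transform $\hat H$ is nonnegative and $O(\omega^{-4})$, with $\hat H(0)=\int H=50/27$;*
2. *$H\le K$ on $[0,\infty)$, strictly on $(0,3)\setminus\{5/3\}$.*

*Proof of Theorem 3. Upper bound.* Let $\gamma=b/N\in[1,2]$, so that bursts are $\gamma p$ apart. By (4), the latest burst informs all pairs with $u+v\le b$. This leaves at most $(2N-b)^2/2$ pairs, and the last two bursts inform those too. The mean of $A_{ij}$ over the shift and the pairs is thus at most $\gamma p\big(\frac12+\frac12(2-\gamma)^2\big)$. Using $1-e^{-2A}\le2A$ in (1),
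$$\mathcal E\le p\,\gamma\big(1+(2-\gamma)^2\big)=p\Big[\frac{50}{27}+\Big(\gamma-\frac53\Big)^2\Big(\gamma-\frac23\Big)\Big].$$
The claim follows from $|\gamma-5/3|\le1/(3N)$ and $p=2/\rho$.

*Lower bound.* Let $M\xi(s)$ be the number of calls in $(0,s]$. Then $\mathbb E\xi(s)\le rs$ with $r=\Lambda/M$. By (1), (3) and stationarity,
$$\frac{N^2}{M^2}\,\mathcal E\ge\int_0^\infty2e^{-2s}\,\mathbb EK(\xi(s))\,ds=Q+\int_0^\infty2e^{-2s}\,\mathbb E\big[(K-H)(\xi(s))\big]ds,\tag{8}$$
where $Q=\int_0^\infty2e^{-2s}\,\mathbb EH(\xi(s))\,ds$. The last integral in (8) is nonnegative.

Stationarity and the identity $\int_s^\infty(S-s)e^{-2S}dS=e^{-2s}/4$ give
$$Q=4\int_0^\infty e^{-2S}\ \mathbb E\Big[\int_0^S\!\!\int_0^SH\big(\xi(t)-\xi(t')\big)\,dt\,dt'\Big]dS .$$
Fix $S$ and a realization, and put $X=\xi(S)+3$. On $[-\xi(S),\xi(S)]$, the function $H$ coincides with its periodization of period $X$. Expanding the latter in its absolutely convergent Fourier series, the double integral becomes
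$$\frac1X\sum_{k\in\mathbb Z}\hat H\Big(\frac{2\pi k}X\Big)\Big|\int_0^Se^{2\pi\mathrm ik\xi(t)/X}dt\Big|^2\ \ge\ \frac{50}{27}\,\frac{S^2}{\xi(S)+3},$$
where we kept only the term $k=0$.

We apply Jensen's inequality first to $\xi(S)$, and then to the probability density $4Se^{-2S}$, under which $1/S$ has mean $2$:
$$Q\ge\frac{50}{27}\int_0^\infty\frac{4Se^{-2S}}{r+3/S}\,dS\ge\frac{50}{27(r+6)}\ge\frac MN\cdot\frac{100}{27(\rho+12)}.\tag{9}$$
Combining (8) and (9) concludes. ∎

**Corollary 1.** *Under Inheritance, let $N,\rho\to\infty$ along schedules with $\rho\,\mathcal E\to100/27$. Fix $c,\varepsilon>0$, and draw $s$ uniformly from $[0,cp]$, independently of the schedule. With probability tending to $1$, the number of calls in $(0,s]$ divided by $N$ is below $\varepsilon$, within $\varepsilon$ of $5/3$, or above $3-\varepsilon$.*

*Proof.* By (9), the last integral in (8) is $o(p)$. On a compact set $F\subset(0,3)\setminus\{5/3\}$, the function $K-H$ has a positive minimum. Since $p\to0$, we obtain $\frac1{cp}\int_0^{cp}P(\xi(s)\in F)\,ds\to0$. Finally $M/N\to1$. ∎

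### D. Discussion

With uniformly random pairs, the number of $j$ with $A_{ij}\le s$ is dominated by a pure birth process of individual rate $\rho$, whose mean is $e^{\rho s}$. At fixed $\rho$, (1) thus gives $\mathcal E\to1$. The table compares this with our results under Erasure, as $N\to\infty$.

| | $\rho=1$ | $\rho=10$ | then $\rho\to\infty$ |
|---|---|---|---|
| Uniformly random pairs | 1 | 1 | 1 |
| Best pairs, Poisson instants ($\Psi_3$) | 0.959 | 0.380 | $5/\rho$ |
| Periodic bursts ($\Upsilon$) | 0.915 | 0.372 | $5/\rho$ |
| Lower bound for all schedules ($\ell$) | 0.889 | 0.347 | $14/(3\rho)$ |

The logarithmic factor observed in [1] therefore comes from choosing the pairs uniformly at random. Removing it requires no hub: in the schedule of Theorem 1, each agent makes at most four calls per turn of the relay. Once it is removed, memory erasure matters at first order. Under a Poisson clock it raises the optimal error from $4/\rho$ to $5/\rho$ for large $N$ and $\rho$.

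Under Inheritance and in the same regime, one might expect the best policy to be either a steady relay or a periodic complete exchange in $2N-4$ calls. Both have error equivalent to $4/\rho$. The optimum stops each exchange early: it saves one sixth of the calls and leaves only one pair in eighteen waiting for the next burst.

## VI. Conclusions

We treated the interaction model of an open system as a design variable under a communication budget. For large systems, this gave the optimal error under a Poisson clock at every rate. With free instants, it gave bounds within 10% under Erasure, and the sharp constant $100/27$ under Inheritance at high rates.

With free instants, we have not determined the exact optimum under Erasure, nor under Inheritance at bounded $\rho$. Our lower bounds also do not cover calls triggered by a replacement or by an unusually large value. In such schedules the absence of a call carries information, so Proposition 1 would have to be replaced.

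## References

[1] C. Monnoyer de Galland and J. M. Hendrickx, "Lower bound performances for average consensus in open multi-agent systems (extended version)," arXiv:1909.02475, 2019.

[2] C. Monnoyer de Galland and J. M. Hendrickx, "Fundamental performance limitations for average consensus in open multi-agent systems," *IEEE Trans. Automatic Control*; arXiv:2004.06533.

[3] R. D. Yates, "The age of gossip in networks," *Proc. IEEE ISIT*, 2021.

[4] P. Mitra and S. Ulukus, "Timely opportunistic gossiping in dense networks," arXiv:2301.00798, 2023.

[5] B. Baker and R. Shostak, "Gossips and telephones," *Discrete Mathematics*, vol. 2, pp. 191–193, 1972.

[6] K. Williams, "Greedy gossiping," arXiv:2506.17804, 2025.

[7] A. L. Liestman and D. Richards, "Perpetual gossiping," *Parallel Processing Letters*, vol. 3, 1993.

[8] H. Cohn and A. Kumar, "Universally optimal distribution of points on spheres," *J. Amer. Math. Soc.*, vol. 20, 2007.

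[9] C. N. Likos, A. Lang, M. Watzlawek and H. Löwen, "Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials," *Phys. Rev. E*, vol. 63, 2001.

## Appendix

### A. Proof of Lemma 1

We use the dichotomy of Baker and Shostak [5]. Give each agent one item to spread, and call *echo* a chain from an agent to itself.

*If there is an echo*, take a shortest one, $v=a_0,a_1,\dots,a_l=v$. Then $l\ge2$ and no intermediate agent is $v$. Let the *host* of $v$ be $a_1$ initially, and let it become $a_q$ at the $q$-th call of the echo, for $2\le q<l$. Replace $v$ by its current host in every call, and drop the calls of an agent with itself. These include the first and last calls of the echo.

Ignoring the item of $v$, an induction on the calls shows that every remaining agent knows at least what it knew in the original sequence, and that the host also knows what $v$ knew. We have thus removed one agent and at least two calls, and every informed pair not involving $v$ remains informed.

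*If there is no echo*, fix $v$. Say that a call is *outgoing* if someone first learns the item of $v$ in it, and *incoming* if it is outgoing in the reversed sequence. The numbers of such calls add up to the number of informed pairs involving $v$.

A call $\{a,b\}$ without $v$ cannot be of both kinds. Otherwise a chain from $v$ reaches $a$ or $b$ before it, and a chain to $v$ leaves $a$ or $b$ after it. Joining them, through that call if needed, gives an echo. So at most $m+\deg v$ informed pairs involve $v$, where $\deg v$ counts the calls of $v$. Summing over $v$,
$$2I\le(N+2)m.\tag{10}$$

We prove the first claim by induction on $m$. Since $m(m+3)/2$ is superadditive, we may assume that the call graph is connected, so $N\le m+1$. Without an echo, (10) suffices. With one,
$$I\le\tfrac12(m-2)(m+1)+2(N-1)\le\tfrac12m(m+3).$$

For the second claim, fix $k=2N-m\ge6$ and use induction on $N\ge k-1$. If $N=k-1$, then $m=N-1$, and the first claim gives $U\ge\binom{N-1}2=\binom{k-2}2$.

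Let $N\ge k$. With an echo, remove an agent as above, and append arbitrary calls to have exactly $m-2$. This preserves $k$ and does not increase $U$, so the induction hypothesis applies. Without an echo, (10) gives
$$2U\ge N(k-6)+2k\ge(k-1)(k-6)+2k=(k-2)(k-3).\qquad∎$$

### B. Proof of Lemma 2

Let $\Delta(x)=(5-|x|)_+$. Let $\nu$ be the continuous even function, affine between consecutive integers and zero outside $[-4,4]$, with
$$\big(\nu(0),\nu(1),\nu(2),\nu(3)\big)=\tfrac1{18}(18,10,1,-2).$$
Set $h=\Delta*\nu$ and $H(x)=h(3x)/9$. Then $h$ is supported in $[-9,9]$ and $\int h=25\cdot2$, so $\int H=50/27$.

*Fourier transform.* The transforms of $\Delta$ and of $(1-|x|)_+$ are nonnegative and $O(\omega^{-2})$. The transform of $h$ is their product multiplied by
$$1+\tfrac{10}9\cos\omega+\tfrac19\cos2\omega-\tfrac29\cos3\omega=\tfrac29\big(4+8c+c^2-4c^3\big),\qquad c=\cos\omega .$$
The last bracket is positive for $c\in[0,1]$. For $c=-y$ with $y\in[0,1]$, it equals $(y-\frac34)^2(4y+7)+\frac y4+\frac1{16}>0$.

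*Explicit form.* Let $\Phi$ be the even function with $\Phi(z)=\int_z^\infty(y-z)\nu(y)\,dy$ for $z\ge0$. Integration gives, for $z\ge0$,
$$108\,\Phi(z)=-(1-z)_+^3+6(2-z)_+^3+5(3-z)_+^3-2(4-z)_+^3 .$$
In particular,
$$\Phi(z)=\tfrac12(1-z)^2-\tfrac2{27}z^3\ \text{ on }[0,1],\qquad \Phi(z)=-\tfrac1{54}(4-z)_+^3\ \text{ on }[3,\infty).$$
The values of $108\,\Phi$ at $1,2,3$ are $-8,-11,-2$. On a unit interval, $\Phi$ differs from its chord by at most $\frac18\max|\Phi''|=\frac18\max|\nu|$. This is $7.5/108$ on $[1,2]$ and $1.5/108$ on $[2,3]$. Hence $-\frac14<\Phi<0$ on $[1,4)$.

We have $\Delta(x)=\frac12(|x+5|+|x-5|-2|x|)$ and $(\frac12|\cdot|*\nu)(z)=|z|+\Phi(z)$. For $x\ge0$ it follows that
$$h(x)=2(5-x)_++\Phi(x-5)-2\Phi(x).$$

*Comparison with $K$.* The difference $G(x)=9K(x/3)-h(x)$ is as follows.

| Range of $x$ | $G(x)$ |
|---|---|
| $[0,1]$ | $\frac12x^2-\frac4{27}x^3$ |
| $[1,3]$ | $1-\frac12(x-2)^2+2\Phi(x)-\Phi(5-x)$ |
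| $[3,4]$ | $\frac12(4-x)^2-\frac1{27}(4-x)^3-\Phi(5-x)$ |
| $[4,6]$ | $\frac2{27}\lvert x-5\rvert^3$ |
| $[6,\infty)$ | $-\Phi(x-5)$ |

By the bounds on $\Phi$, the function $G$ is nonnegative, and it vanishes only at $0$, at $5$ and on $[9,\infty)$. Rescaling gives the second assertion. ∎
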